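\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{\indent Theorem}
\newtheorem{lemma}{\indent Lemma}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\Ss}{\mathcal{S}}

\begin{document}

\title[Comparison of strong laws for $L$-statistics]
{On the Comparison of Strong Laws for $L$-statistics Based on Chains with Complete Connections}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We compare two stationary sequences with the same marginal law. Their conditional densities given the past, taken with respect to this law, are assumed to be bounded away from zero and infinity and to have rapidly decreasing variations. We prove that the first sequence obeys every strong law for functions of order statistics that the second one obeys if and only if its asymptotic variances do not exceed those of the second. This covers $L$-statistics with arbitrary weights and arbitrary Borel kernels. When the variances are not ordered in this way, maximal inequalities over dyadic blocks still transfer with the loss of a power, and we find the critical exponent.
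\end{abstract}

\maketitle

\section{Introduction}
Let $X=\{X_n\}$ be a stationary sequence with marginal distribution function $F$, and let $X_{n:1}\le\ldots\le X_{n:n}$ be the order statistics of $X_1,\dots,X_n$. A Borel function $h$ (the {\it kernel}) and an array of numbers $c_{ni}$ (the {\it weights}) define the $L$-statistic
\begin{equation}\label{L}
L_n(X)=\frac1n\sum_{i=1}^nc_{ni}h(X_{n:i}).
\end{equation}
The strong law of large numbers (SLLN) for \eqref{L} asserts that $L_n(X)-\mu_n\to0$ a.~s. The usual centering is $\mu_n=\sum_ic_{ni}\int_{(i-1)/n}^{i/n}h(F^{-1}(t))\,dt$.

Van Zwet \cite{zwet} proved such a law for independent data. Stationary ergodic data were treated by Aaronson et al.\ \cite{aar} and by Gilat and Helmers \cite{gil}. Baklanov \cite{bak} allowed irregular weights and nonmonotone kernels, for ergodic sequences and for $\varphi$-mixing sequences with $\sum\varphi^{1/2}(2^n)<\infty$. He assumed either that $h\circ F^{-1}$ is continuous on $[0,1]$ and $n^{-1}\sum_i|c_{ni}|$ is bounded, or that the kernel and the weights satisfy conjugate moment conditions. For later results see \cite{ksz,zah}. In these papers the statistic is continuous, in a suitable sense, as a function of the empirical distribution, so the fine structure of the dependence plays no role.

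Just outside Baklanov's conditions it does play a role. Let $F$ be uniform on $[0,1]$, let $h$ be the indicator of $(1/2,1]$, and put the whole weight $n$ on the index $i=[n/2-c\sqrt{2n\log\log n}\,]$, where $c>0$. Then the kernel is bounded and $n^{-1}\sum_i|c_{ni}|=1$. For a sequence obeying the law of the iterated logarithm, the SLLN holds if $c^2$ exceeds the asymptotic variance of $n^{-1/2}\sum h(X_i)$ and fails if $c^2$ is smaller. This raises a question. If nothing is assumed about the weights and the kernel, which features of the dependence decide the strong law? In particular, when does a dependent sequence obey all the strong laws of an independent one?

We answer this question for chains with complete connections that have bounded densities and rapidly decreasing variations. They form a classical subclass of the $\varphi$-mixing sequences. In this class the marginal law and the asymptotic variances are all that matters. Moreover, the inequality between asymptotic variances is exactly the relation ``every strong law for $Y$ holds for $X$'' (Theorem~1). This is true for all Borel functions of the order statistics, with no continuity or moment assumption. When the inequality fails, Theorem~2 gives the margin by which a strong law must hold for $Y$ in order to pass to $X$. Our class of sequences is narrower than that of \cite{bak}, and an example shows that Theorem~1 is false for general $\varphi$-mixing sequences.

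Strong approximations of the empirical process, such as that of Berkes and Philipp \cite{bp}, apply to statistics that are insensitive to the approximation error. They do not apply to arbitrary Borel statistics. Unordered samples have been compared with independent ones in other models, namely broken samples \cite{bh,jwx} and permutation mixtures \cite{hnw}. Those results concern one sample size at a time, whereas a strong law concerns all sizes at once. We regard the growing ordered sample as a random walk in a semigroup and compare hitting probabilities. Related finite-dimensional questions are the invariance of recurrent sets for random walks \cite[\S26]{spi} and the comparison of regular boundary points for parabolic operators \cite{lan}.

As an auxiliary result, we extend Prokhorov's dyadic criterion \cite{pro} from sums of independent variables to all symmetric statistics of the chains considered here.

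\section{Notations and Results}
\subsection{Assumptions and notations}
Let $\pi$ be the law with distribution function $F$, and write $\pi f=\int f\,d\pi$. We consider strictly stationary sequences $X=\{X_n,\,n\in\mathbb Z\}$ with marginal $\pi$. We assume that the conditional law of $X_0$ given $(X_{-1},X_{-2},\dots)=y$ is $g(t\,|\,y)\,\pi(dt)$. Here $g$ is a Borel function that is a probability density for every $y$ and satisfies the following conditions:\vspace{2mm}

(i) $M^{-1}\le g\le M$ for some constant $M$.

(ii) The variations
$$
v_k=\sup\{|g(t\,|\,y)-g(t\,|\,y')|:\ t\in\mathbb R,\ y_i=y_i'\ \mbox{for}\ i\le k\}
$$
satisfy $v_k=O(k^{-r})$ for every $r$.\vspace{2mm}

Examples are independent sequences, Markov chains of any finite order satisfying (i), and the continued fraction digits under the Gauss measure. For bounded Borel $f$ put
$$
\sigma_X^2(f)=\lim_{n\to\infty}\frac1n\mathbf{Var}\sum_{i=1}^nf(X_i).
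$$
We shall see that this limit exists and lies between two positive constant multiples of $\mathbf{Var}f(X_1)$.

Let $\Ss_n$ be the set of nondecreasing real $n$-tuples, and let $\Ss=\bigcup_{n\ge0}\Ss_n$. The set $\Ss_0$ consists of the empty sample $\varnothing$. Put $X^{(n)}=(X_{n:1},\dots,X_{n:n})$. A {\it sequence of symmetric statistics} has the form $T_n(X)=T(X^{(n)})$, where $T$ is any real Borel function on $\Ss$. For a Borel set $A\subset\Ss$ and an integer $N\ge1$ let
$$
p_X(A,N)=\Pp\bigl(X^{(n)}\in A\ \mbox{for some}\ n\in[N,2N)\bigr).
$$
By Lemma~1 below, $\limsup T_n(X)$ is a.~s. a constant, possibly infinite.

\subsection{Sequences with ordered variances}
Our main result is the following.

\begin{theorem}
Let $X$ and $Y$ be stationary sequences with the same marginal law, both satisfying {\rm(i)} and {\rm(ii)}. The following statements are equivalent.

{\rm(a)} $\sigma_X^2(f)\le\sigma_Y^2(f)$ for every bounded Borel $f$.

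{\rm(b)} For all weights, all Borel kernels and all constants $\mu_n$,
$$
\limsup_{n\to\infty}\,(L_n(X)-\mu_n)\le\limsup_{n\to\infty}\,(L_n(Y)-\mu_n)\quad\mbox{a. s.}
$$

{\rm(c)} For every sequence of symmetric statistics, $T_n(Y)\to0$ a.~s. implies $T_n(X)\to0$ a.~s.

{\rm(d)} There is a constant $C$ such that, for all $A$ and $N$,
$$
p_X(A,N)\le C\bigl(p_Y(A,N)+1/N\bigr).
$$
\end{theorem}

\textsc{Remark.}
Under (i) and (ii), a sequence therefore obeys all strong laws for symmetric statistics of independent data if and only if $\sigma_X^2(f)\le\mathbf{Var}f(X_1)$ for all bounded $f$. Two such sequences with the same marginal obey the same strong laws if and only if $\sigma_X=\sigma_Y$. In particular, within this class the strong laws are determined by the two-dimensional distributions. Since $T$ may be an indicator, these statements include all upper and lower class tests.

For example, take the Markov chain on $[0,1]$ with transition density $1+c(2s-1)(2t-1)$, $|c|<1$. On centered functions its transition operator has rank at most one, with eigenvalue $c/3$. Hence it obeys all strong laws of an independent uniform sequence exactly when $c\le0$.

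Mixing alone is not enough for Theorem~1. Let $X_n=X_{n-1}+X_{n-2}+\varepsilon_n$ modulo $1$, where the $\varepsilon_n$ are i.i.d.\ and the two initial values are independent and uniform. This sequence is stationary and pairwise independent. If $\varepsilon_n$ has a density bounded away from zero and infinity, then $X$ obeys the same strong laws as an independent sequence. Now let $\varepsilon_n$ be zero with probability $1/2$ and uniform otherwise. The sequence is still $\varphi$-mixing at an exponential rate. But the sample eventually contains three points one of which is the sum of the other two modulo $1$, and for independent data this a.~s. never happens.

\subsection{Sequences with arbitrary variances}
Put $\kappa=\sup\sigma_X^2(f)/\sigma_Y^2(f)$, where the supremum is over bounded $f$ that are not $\pi$-a.~s. constant. This number is finite, and Theorem~1 covers the case $\kappa\le1$.

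\begin{theorem}
Let $X$ and $Y$ be stationary sequences with the same marginal law, both satisfying {\rm(i)} and {\rm(ii)}, and let $\kappa>1$.

{\rm(a)} If $0<\gamma<1/\kappa$, then there is a constant $C$ such that, for all $A$ and $N$,
\begin{equation}\label{power}
p_X(A,N)\le C\bigl(p_Y(A,N)+1/N\bigr)^\gamma.
\end{equation}
Consequently, $T_n(X)\to0$ a.~s. for all symmetric statistics such that
\begin{equation}\label{series}
\sum_{s\ge0}\Pp\Bigl(\max_{2^s\le n<2^{s+1}}|T_n(Y)|>\varepsilon\Bigr)^\gamma<\infty\quad\mbox{for every }\varepsilon>0.
\end{equation}

{\rm(b)} If $\gamma>1/\kappa$, then there are symmetric statistics satisfying \eqref{series} for which $\limsup T_n(X)=1$ a.~s.
\end{theorem}

When $Y$ is independent, condition \eqref{series} involves the dependence of $X$ only through the number $\kappa$. For the Markov chain above with $c>0$ we have $\kappa=(3+c)/(3-c)$. We make no claim for $\gamma=1/\kappa$.

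The next lemma connects strong laws with the probabilities $p_X(A,N)$.

\begin{lemma}
Let $X$ satisfy {\rm(i)} and {\rm(ii)}, and let $A\subset\Ss$ be a Borel set. The probability that $X^{(n)}\in A$ for infinitely many $n$ is zero if $\sum_sp_X(A,2^s)<\infty$, and is one otherwise.
\end{lemma}

\section{Proofs}
\subsection{Reduction to a random walk}
For $x,y\in\Ss$ let $x+y$ be the ordered sample obtained by pooling $x$ and $y$. This makes $\Ss$ a commutative semigroup. We write $|x|$ for the size of $x$, and $x(f)=\sum_if(x_i)$. Convolution of signed measures on $\Ss$ is written as a product, with unit $1=\delta_\varnothing$. It is defined for all measures that are finite on each $\Ss_n$. A real number is identified with a sample of size one, so that $\pi$ is a measure on $\Ss$.

Call a probability measure on $\Ss$ {\it admissible} if it is the law of $\xi_1+\dots+\xi_L$ (a pooled sample) with the following two properties. The size $L\ge0$ has all moments. On $\{L\ge i\}$, the conditional law of the point $\xi_i$ given $L,\xi_1,\dots,\xi_{i-1}$ is at most $c\pi$, for a constant $c$.

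The {\it walk with step law} $q$ is $W_k=\zeta_1+\dots+\zeta_k$, $W_0=\varnothing$, where the $\zeta_i$ are independent with law $q$.

\begin{lemma}
Let $X$ satisfy {\rm(i)} and {\rm(ii)}. For bounded $f$ with $\pi f=0$ the limit $\sigma_X^2(f)$ exists, and
\begin{equation}\label{lil}
\limsup_{n\to\infty}\frac{X^{(n)}(f)}{\sqrt{2n\log\log n}}=\sigma_X(f)\quad\mbox{a. s.}
\end{equation}
There are an admissible law $q=q_X$ and a constant $c_0>0$ such that, for bounded $f$,
\begin{equation}\label{step}
q\ge c_0(1+\pi),\qquad\int x(f)\,dq=\frac{\pi f}2,\qquad\int x(f-\pi f)^2\,dq=\frac{\sigma_X^2(f)}2.
\end{equation}
For the walk with step law $q$ and every Borel set $A\not\ni\varnothing$,
\begin{equation}\label{red}
c_0\Pp(W\mbox{ visits }A)\le\Pp(X^{(n)}\in A\mbox{ for some }n)\le c_0^{-1}\Pp(W\mbox{ visits }A).
\end{equation}
If $W$ a.~s. visits infinitely many points of $A$, then a.~s. $X^{(n)}\in A$ infinitely often.
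\end{lemma}

\textsc{Proof} of Lemma~2.
We use Kalikow's decomposition \cite{kal} and the regeneration method of \cite{ber,cff}. Put $g_k(t\,|\,y)=g(t\,|\,y_1,\dots,y_k,0,0,\dots)$. Choose $m\ge1$ so that $\alpha=\sum_{k>m}v_{k-1}\le1/(4M)$. Define
$$
\alpha_0=\frac1{4M},\qquad\alpha_m=1-\alpha-\alpha_0,\qquad\alpha_k=v_{k-1}\quad(k>m),
$$
$$
g^{(0)}=1,\qquad g^{(m)}=\frac{g_m-\alpha-\alpha_0}{\alpha_m},\qquad g^{(k)}=1+\frac{g_k-g_{k-1}}{\alpha_k}\quad(k>m).
$$
The other $\alpha_k$ are zero, and indices with $\alpha_k=0$ are omitted. Then $\sum\alpha_k=1$ and $g=\sum\alpha_kg^{(k)}$. Each $g^{(k)}$ is a probability density, is bounded by $2M$, and depends on $y$ only through $y_1,\dots,y_k$.

We may thus generate $X_1,X_2,\dots$ as follows. Take i.i.d.\ variables $K_i$ with law $(\alpha_k)$, independent of $\{X_j,\,j\le0\}$. Draw $X_i$ from the density $g^{(K_i)}(\cdot\,|\,X_{i-1},\dots)$, using a new independent uniform variable.

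Call $n\ge0$ a {\it cut} if $K_{n+i}<i$ for all $i\ge1$. This event, denoted by $B_n$, is independent of everything generated up to time $n$. Its probability is $\beta=\prod_{i\ge1}\Pp(K_1<i)>0$. The values drawn after a cut make no use of the earlier values. On $B_n$, the cuts before $n$ are determined by $K_1,\dots,K_n$. In particular,
\begin{equation}\label{cuts}
B_0\cap B_n=\{K_i<i,\ i\le n\}\cap B_n.
\end{equation}
Hence, given $B_0$, the cuts form a renewal process and divide the sequence into i.i.d.\ cycles. The renewal sequence is $b_n=\prod_{i\le n}\Pp(K_1<i)$, which decreases to $\beta$. So the cycle length $L$ has mean $1/\beta$, and
$$
\sum_{n\ge0}\Pp(L>n)z^n=\Bigl(1-\sum_{n\ge1}(b_{n-1}-b_n)z^n\Bigr)^{-1}.
$$
The numbers $b_{n-1}-b_n$ are nonnegative, have sum $1-\beta<1$, and decrease faster than any power by (ii). Thus $L$ has all moments.

Let $\xi\in\Ss$ be the ordered sample formed by one cycle. Conditioning on all the $K_i$ shows that its law is admissible. With probability $\alpha_0$ the cycle has length one, and its point then has law $\pi$.

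Without conditioning on $B_0$, the cuts form a stationary renewal process. The first cut equals $n$ with probability $\beta\Pp(L>n)$, so it has all moments, and it is followed by i.i.d.\ cycles with the law above. (This also shows that $X$ is $\varphi$-mixing, with coefficients decreasing faster than any power.) As usual for regenerative sequences, we apply the law of large numbers, Wald's identities and the Hartman--Wintner theorem to the sums over cycles. They give $\E\xi(f)=\pi f/\beta$ and, when $\pi f=0$, both $\sigma_X^2(f)=\beta\E\xi(f)^2$ and \eqref{lil}. Let $q$ be the law of a sample that equals $\xi$ with probability $\beta/2$ and is empty otherwise. Then \eqref{step} holds.

The range of the walk with step law $q$ is distributed as the set $\{X^{(n)}:n\mbox{ is a cut}\}$ given $B_0$. This proves the first inequality in \eqref{red}. For the second, Bayes' formula gives, for all $n$,
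\begin{equation}\label{post}
\Pp(K_i<i,\ i\le n\mid X_j,\ j\le n)\ge\prod_{i\ge1}\max\Bigl\{\frac{\alpha_0}M,\,1-2M^2\Pp(K_1\ge i)\Bigr\}=:c_1>0.
\end{equation}
Let $\tau$ be the first $n$ with $X^{(n)}\in A$. By \eqref{cuts} and \eqref{post},
$$
\beta\Pp(W\mbox{ visits }A)\ge\sum_n\Pp(\{\tau=n\}\cap B_0\cap B_n)\ge c_1\beta\Pp(\tau<\infty).
$$
Finally, \eqref{post} and martingale convergence give $\Pp(B_0\,|\,X)\ge c_1\beta$ a.~s. So an event determined by $X$ that is null given $B_0$ is null. This yields the last assertion and completes the proof.

\smallskip
We record two consequences of admissibility and \eqref{step}. First, $|\zeta_1|$ has mean $1/2$ and all moments. Hence $\Pp(\bigl||W_k|-k/2\bigr|>\varepsilon k)=O(k^{-r})$ for all $r$ and all $\varepsilon>0$. In particular,
\begin{equation}\label{range}
\Pp(|W_N|\ge N)=O(N^{-r}),\qquad\Pp(|W_k|<2N)=O(k^{-r})\quad\mbox{for }k\ge5N.
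\end{equation}

Second, let $L_0^2=\{f\in L^2(\pi):\pi f=0\}$, and define a symmetric operator $S$ on $L_0^2$ by $\langle Sf,f\rangle=\int x(f)^2dq$. Since $x(f)^2=x(f^2)+2\sum_{i<j}f(x_i)f(x_j)$, we have
\begin{equation}\label{S}
S=\tfrac12I+R,\qquad S\ge c_0I,
\end{equation}
where $R$ is an integral operator with bounded kernel. This gives the bounds on $\sigma_X^2(f)$ stated in Section~2.1.

\subsection{Proof of Lemma 1}
If the series converges, apply the Borel--Cantelli lemma. Suppose it diverges. Let $E_s$ be the event that $W_k\in A$ and $2^s\le|W_k|<2^{s+1}$ for some $k\in[2^s,5\cdot2^s]$. By \eqref{red} and \eqref{range}, $\sum\Pp(E_s)=\infty$.

We bound the correlations by a symmetry argument (compare \cite{dks}). Let $t\ge s+3$. The event $E_s$ depends on the first $2^{s+3}$ steps, and $E_t$ is invariant under permutations of the first $2^t$ steps. In the covariance of their indicators we may therefore replace $\mathbf1_{E_s}$ by an average of $2^{t-s-3}$ independent copies of it. Hence
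$$
|\mathbf{Cov}(\mathbf1_{E_s},\mathbf1_{E_t})|\le2^{-(t-s-3)/2}\sqrt{\Pp(E_s)\Pp(E_t)}.
$$
This inequality is trivial for $s\le t<s+3$. It follows that $\mathbf{Var}\sum_{s\le n}\mathbf1_{E_s}\le C\sum_{s\le n}\Pp(E_s)$. By Chebyshev's inequality, infinitely many $E_s$ occur a.~s. The last assertion of Lemma~2 completes the proof.

\subsection{Proof of Theorem 1}
By Lemma~1 applied to the sets $A=\{|T|>\varepsilon\}$, (d) implies (c). Applying (c) to the statistics $\max(L_n-\mu_n-c,0)$, $c\in\mathbb R$, gives (b). To obtain (a) from (b), take $h=f-\pi f$, $c_{ni}=\sqrt{n/(2\log\log n)}$ and $\mu_n=0$, and use \eqref{lil}.

It remains to prove that (a) implies (d). We interpolate between the two walks and differentiate the hitting probability. Assumption (a) is used only at the end of this subsection, so everything before that point also serves for Theorem~2.

Fix $N\ge2$. We may assume that $A\subset\{N\le|x|<2N\}$. For $0\le\theta\le1$ put
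$$
q=(1-\theta)q_X+\theta q_Y,\qquad\dot q=q_Y-q_X,\qquad G=\sum_{k\ge0}q^k.
$$
The first two relations in \eqref{step}, as well as \eqref{range} and \eqref{S}, hold for $q$ uniformly in $\theta$. The measure $G$ is finite on each $\Ss_n$, and
$$
(1-q)G=1,\qquad G^2=\sum_{k\ge0}(k+1)q^k.
$$
Let $W$ be the walk with step law $q$, and let $\tau$ be the time of its first visit to $A$. Put
$$
H=H(\theta)=\Pp(\tau<\infty),\qquad\eta=\eta(\theta)=H+1/N,
$$
$$
u(x)=\Pp(x+W_k\in A\mbox{ for some }k\ge0),
$$
$$
e(x)=\mathbf1_A(x)\,\Pp(x+W_k\notin A\mbox{ for all }k\ge1).
$$
Decomposition according to the last visit gives
\begin{equation}\label{last}
u(x)=\int e(x+y)\,G(dy),\qquad H=\int e\,dG.
\end{equation}
From now on, $C$ and the constants in $O(\cdot)$ do not depend on $\theta$, $A$ or $N$.

Call a signed measure $\nu$ {\it tame} if $|\nu|$ is at most a constant multiple of an admissible law. Tameness is preserved by sums, by convolutions, and by multiplication by the function $|x|$. The constants attached to a tame measure below depend on it only through the dominating measure. Since $q\le q_X+q_Y$, in all our applications this measure can be chosen independently of $\theta$.

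For a bounded Borel function $a$ on $\mathbb R^j$, define the tame measure
$$
[a]=\int a(t_1,\dots,t_j)\,(\delta_{t_1}-1)\cdots(\delta_{t_j}-1)\,\pi(dt_1)\cdots\pi(dt_j).
$$
It depends only on the symmetrization of $a$. For $j=0$ it is a multiple of the unit.

Replace the convolution under this integral by a tensor product. By \eqref{step}, the resulting measure on $\Ss^j$ has a density $\tilde a$ with respect to $q^{\otimes j}$, and $|\tilde a|\le c_0^{-j}\sup|a|$. This density is {\it canonical}: it integrates to zero in each variable. Let $U_k$ be the average of $\tilde a(\zeta_{i_1},\dots,\zeta_{i_j})$ over distinct indices $i_1,\dots,i_j\le k$. For $k\ge j\ge1$ and bounded $\Phi$,
\begin{equation}\label{U}
|[a]|\le Cq^j,\qquad\int\Phi\,d([a]q^{k-j})=\E\,\Phi(W_k)U_k,\qquad\E U_k^4\le Ck^{-2j}.
\end{equation}
The equality holds because $W_k$ is symmetric in the steps. The last bound holds because every index must occur at least twice in a nonzero term of the expansion of $\E U_k^4$.

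\begin{lemma}
Let $\nu$ be tame and $m\ge1$. Then
\begin{equation}\label{taylor}
\nu=\sum_{j=0}^{m-1}[a_j]+\int\delta_w[a^w]\,\rho(dw),
\end{equation}
where the $a_j$ are bounded functions on $\mathbb R^j$, the $a^w$ are functions on $\mathbb R^m$ with $|a^w|\le1$, and $\rho$ is a nonnegative tame measure.
\end{lemma}

\textsc{Proof} of Lemma~3.
Write $\nu=\E\,Z\delta_{\xi_1}\cdots\delta_{\xi_L}$, where $Z$ is bounded and $L,\xi_i$ are as in the definition of an admissible law. Put $d_i=\delta_{\xi_i}-1$ and expand $\prod(1+d_i)$. Grouping the terms of degree at least $m$ by their $m$ largest indices, we get
$$
\delta_{\xi_1}\cdots\delta_{\xi_L}=\sum_{j<m}\ \sum_{i_1<\dots<i_j}d_{i_1}\cdots d_{i_j}+\sum_{i_1<\dots<i_m}\delta_{w(i_1)}d_{i_1}\cdots d_{i_m},
$$
where $w(i)$ is the sample formed by $\xi_1,\dots,\xi_{i-1}$. Given $L$ and $w(i_1)$, the law of $(\xi_{i_1},\dots,\xi_{i_j})$ is at most $c^j\pi^{\otimes j}$. Multiplying by $Z$ and taking expectations gives \eqref{taylor} with $\rho=C\,\E L^{m-1}\sum_{i\le L}\delta_{w(i)}$. This measure is tame, and the lemma follows.

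\smallskip
The function $x\mapsto x(f)^l$ is annihilated by differences of order greater than $l$. Suppose that
\begin{equation}\label{zero}
\nu(\Ss)=0,\qquad\int x(f)\,d\nu=0\quad\mbox{for all bounded }f.
\end{equation}
Then $a_0=0$ and $a_1=0$ in \eqref{taylor}. If $m\ge3$, we also have $\int x(f)^2d\nu=2\langle a_2f,f\rangle$, where the kernel $a_2$ is identified with its integral operator. Note that $\dot q$ satisfies \eqref{zero}, by \eqref{step}.

\begin{lemma}
Let $\nu$ be a tame measure satisfying \eqref{zero}, and let $\int x(f)^2d\nu=0$ for all bounded $f$ with $\pi f=0$. Then
$$
\Bigl|\int e\,d(\nu G^2)\Bigr|\le C\eta.
$$
\end{lemma}

\textsc{Proof} of Lemma~4.
The symmetrization of $a_2$ vanishes as a form on $L_0^2$. So it equals $b(t_1)+b(t_2)$ for a bounded function $b$, and $\int x(f)^2d\nu=4\pi(bf)\,\pi f$ for all bounded $f$. The tame measure $\nu'=4[b](q-1)$ satisfies \eqref{zero} and has these same second moments. Moreover,
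$$
|\nu'G^2|=4\,|[b]G|\le CqG\le CG.
$$
By \eqref{last}, the conclusion holds for $\nu'$. Subtracting $\nu'$, we may assume that $[a_2]=0$.

Apply Lemma~3 with $m=6$. Let $3\le j\le5$, and let $U_k$ correspond to $a_j$. By \eqref{U}, \eqref{last} and the inequality $t\le1+t^4$,
$$
\Bigl|\int e\,d([a_j]G^2)\Bigr|\le\sum_{k\ge j}\E\,e(W_k)\,k|U_k|\le H+\sum_{k\ge j}\E\,e(W_k)(kU_k)^4.
$$
Since $\E(kU_k)^4\le Ck^{-2}$, the terms with $k\ge N$ sum to $O(1/N)$. The other terms sum to at most $CN^5\Pp(|W_N|\ge N)=O(1/N)$.

Let $U_k^w$ correspond to $a^w$. The remainder in \eqref{taylor} contributes at most
$$
\sum_{k\ge6}\int\E\,e(W_k+w)\,k|U_k^w|\,\rho(dw).
$$
Here $k\E|U_k^w|\le Ck^{-2}$, so the terms with $k>N/2$ sum to $O(1/N)$. The other terms sum to at most
$$
CN^2\bigl(\Pp(|W_{\lfloor N/2\rfloor}|\ge N/2)+\rho\{|w|\ge N/2\}\bigr)=O(1/N).
$$
The lemma is proved.

\smallskip
The next lemma is the main step. It says that, up to an error $O(\eta)$, we may differentiate $H=\int e\,dG$ as if $e$ did not depend on $\theta$. The proof pairs a forward and a backward energy estimate, in the spirit of Lyons and Zheng \cite{lz}.

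\begin{lemma}
The function $H$ is differentiable on $[0,1]$, and
$$
H'(\theta)=\int e\,d(\dot qG^2)+O(\eta).
$$
\end{lemma}

\textsc{Proof} of Lemma~5.
Put $\Delta u(x)=\int u(x+y)\,\dot q(dy)$. The function $u$ equals one on $A$, is $q$-harmonic off $A$, and vanishes for $|x|\ge2N$. Summing the increments of $u(W_{k\wedge\tau})$ for the walk with parameter $\theta'$, we obtain
$$
H(\theta')-H(\theta)=(\theta'-\theta)\sum_{k\ge0}\E_{\theta'}\mathbf1_{\{\tau>k\}}\Delta u(W_k).
$$
The terms are continuous in $\theta'$, and the series converges uniformly by \eqref{range}. Thus $H$ is differentiable. Put $\hat u_k=\Pp(\tau\le k\,|\,W_k)$. By \eqref{last},
$$
H'(\theta)=\int e\,d(\dot qG^2)-\sum_{k\ge0}\E\,\hat u_k\Delta u(W_k).
$$
By \eqref{range}, the terms with $k\notin[N,5N]$ sum to $O(1/N)$. Let $J$ be the sum of the remaining terms. We must show that $|J|\le C\eta$.

We begin with the two energy estimates. The sequence $u_k=u(W_k)$ is a supermartingale with values in $[0,1]$. It starts at $H$ and tends to zero. Therefore
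$$
\E(u_{k+1}-u_k)^2\le\E u_{k+1}^2-\E u_k^2+2\E(u_k-u_{k+1}),
$$
and the sum of the left-hand sides is at most $2H$. For real $t$ write $\nabla_tu(x)=u(x+t)-u(x)$, and let $\Gamma(x)=\int(\nabla_tu(x))^2\pi(dt)$. Since $q\ge c_0\pi$,
\begin{equation}\label{forward}
0\le\Gamma\le1,\qquad\int\Gamma\,dG\le2H/c_0.
\end{equation}

Next, the Markov property gives $\E\hat u_k\hat u_{k+1}=\E\,\mathbf1_{\{\tau\le k\}}\hat u_{k+1}$. Hence
$$
r_k^2:=\E(\hat u_{k+1}-\hat u_k)^2=\E\hat u_k^2-\E\hat u_{k+1}^2+2\E\,\mathbf1_{\{\tau=k+1\}}\hat u_{k+1}.
$$
As $\hat u_0=0$, we obtain
\begin{equation}\label{backward}
\sum_{k\ge0}r_k^2\le2H.
\end{equation}

Now apply Lemma~3 to $\dot q$ with $m=2$. Only the remainder is present, so
$$
\dot q=\iint\delta_w(\delta_t-1)\,[a^w(t,\cdot)]\,\pi(dt)\,\rho(dw).
$$
The measure $[a^w(t,\cdot)]$ has a density $b=b_{w,t}$ with respect to $q$, with $|b|\le C$ and $\int b\,dq=0$. Thus
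$$
J=\sum_{k=N}^{5N}\iint\E\bigl[\hat u_k\,b(\zeta_{k+1})\,\nabla_tu(W_{k+1}+w)\bigr]\,\pi(dt)\,\rho(dw).
$$
Put $\bar b=(k+1)^{-1}\sum_{i\le k+1}b(\zeta_i)$. Both $\hat u_{k+1}$ and $\nabla_tu(W_{k+1}+w)$ are symmetric in the first $k+1$ steps. So the factor $\hat u_kb(\zeta_{k+1})$ may be replaced by
$$
Z_k=(\hat u_k-\hat u_{k+1})\,b(\zeta_{k+1})+\hat u_{k+1}\bar b.
$$
Let $s_k^2=\E\hat u_{k+1}^2\bar b^2$. By symmetry, $s_k^2=\E\hat u_{k+1}^2\bar b\,b(\zeta_{k+1})$. In this expression substitute
$$
\hat u_{k+1}^2=\hat u_k^2+2\hat u_{k+1}(\hat u_{k+1}-\hat u_k)-(\hat u_{k+1}-\hat u_k)^2.
$$
The variable $b(\zeta_{k+1})$ is centered and independent of the first $k$ steps, and $\E\hat u_k^2\le H$. It follows that
$$
s_k^2\le CH/N+Cs_kr_k+Cr_k^2,\qquad\mbox{and hence}\qquad s_k^2\le C(H/N+r_k^2).
$$
With \eqref{backward}, this gives $\sum_{k=N}^{5N}\E Z_k^2\le CH$ for all $w$ and $t$. By the Cauchy--Schwarz inequality,
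$$
J^2\le CH\sum_{k>N}\int\Gamma\,d(\rho q^k).
$$

Finally, apply Lemma~3 to $\rho$ with $m=4$. By \eqref{U}, the terms of order $j\le3$ satisfy $|[a_j]q^k|\le Cq^{k+j}$, and the remainder convolved with $q^k$ has total variation $O(k^{-2})$. By \eqref{forward},
$$
\sum_{k>N}\int\Gamma\,d(\rho q^k)\le C\int\Gamma\,dG+C/N\le C\eta.
$$
So $|J|\le C\eta$, which proves the lemma.

\smallskip
By Lemma~4, we may replace $\dot q$ in Lemma~5 by any tame measure that satisfies \eqref{zero} and has the same second moments on $L_0^2$. We now construct measures for which the resulting integral can be computed.

Let $\psi$ be a bounded Borel function with values in $\ell^2$ or in $\mathbb R$, with $\pi\psi=0$. Put
$$
\nu_\psi=\iint\langle x(\psi),y(\psi)\rangle\,\delta_{x+y}\,q(dx)\,q(dy).
$$
This measure is tame. It satisfies \eqref{zero} because $\int x(\psi)\,dq=0$. For bounded $f\in L_0^2$,
\begin{equation}\label{mom}
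\int x(f)^2d\nu_\psi=2\Bigl\|\int x(f)x(\psi)\,dq\Bigr\|^2=2\|\pi(f\,S\psi)\|^2,
\end{equation}
where $S$ acts on each coordinate. By the symmetry of $W_k$,
$$
\int e\,d(\nu_\psi G^2)=\sum_{k\ge1}\frac1k\,\E\,e(W_k)\Bigl(\|W_k(\psi)\|^2-\sum_{i\le k}\|\zeta_i(\psi)\|^2\Bigr).
$$
Here $\|\zeta_i(\psi)\|\le C|\zeta_i|$. The average $k^{-1}\sum_{i\le k}|\zeta_i|^2$ is at most $4N^2$ when $e(W_k)>0$, and it exceeds $\E|\zeta_1|^2+1$ with probability $O(k^{-r})$. Using \eqref{range} for $k<N$, we get
\begin{equation}\label{square}
\int e\,d(\nu_\psi G^2)=\sum_{k\ge1}\frac1k\,\E\,e(W_k)\|W_k(\psi)\|^2+O(\eta).
\end{equation}

Define a symmetric operator $D$ on $L_0^2$ by
$$
\langle Df,f\rangle=\int x(f)^2d\dot q=\tfrac12\bigl(\sigma_Y^2(f)-\sigma_X^2(f)\bigr).
$$
By \eqref{S}, $D$ has a bounded kernel. Diagonalizing the Hilbert--Schmidt operator $S^{-1/2}DS^{-1/2}$, we find $\psi_j\in L_0^2$ and real $\lambda_j$ such that
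\begin{equation}\label{diag}
\langle Df,f\rangle=\sum_j\lambda_j\langle f,S\psi_j\rangle^2,\qquad\langle S\psi_i,\psi_j\rangle=\mathbf1_{\{i=j\}},\qquad\sum_j\lambda_j^2\le C.
\end{equation}

Now assume (a). Then all $\lambda_j\ge0$. Taking $f=\mathbf1_B-\pi(B)$ in \eqref{diag}, and using the boundedness of the kernel of $D$, we get
$$
\sum_j\lambda_j\Bigl(\int_BS\psi_j\,d\pi\Bigr)^2\le C\pi(B)^2
$$
for every Borel set $B$. Divide by $\pi(B)^2$ and let $B$ run through the dyadic intervals containing a given point. Martingale convergence and Fatou's lemma give $\sum_j\lambda_j(S\psi_j)^2\le C$ $\pi$-a.~e.

So for $\psi=(\sqrt{\lambda_j/2}\,\psi_j)_{j}$ the $\ell^2$-valued function $S\psi$ is bounded. By \eqref{S}, we have $\pi\|\psi\|^2\le C$, and then $\psi=2S\psi-2R\psi$ is bounded, uniformly in $\theta$. By \eqref{mom} and \eqref{diag}, Lemma~4 applies to $\dot q-\nu_\psi$. Since the sum in \eqref{square} is nonnegative, Lemma~5 yields
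$$
\eta'(\theta)\ge-C\eta(\theta),\qquad0\le\theta\le1.
$$
Therefore $\eta(0)\le C\eta(1)$. By \eqref{red}, this is (d). Theorem~1 is proved.

\subsection{Proof of Theorem 2}
We keep the notation of Section~3.3. Fix $\varepsilon\in(0,1)$. The constants $C$ may now depend on $\varepsilon$, while the constants $C_0$ do not.

\begin{lemma}
Let $\psi_1,\dots,\psi_l\in L_0^2$ be bounded functions with $\langle S\psi_i,\psi_j\rangle=\mathbf1_{\{i=j\}}$, and let
$$
V=\max_{N\le k\le5N}\frac1{2k}\sum_{j\le l}W_k(\psi_j)^2.
$$
Then $\E V^2\le C$ and, for all $t\ge0$,
$$
\Pp(V>t)\le C\exp\{-t/(1+\varepsilon)\}+CN^{-2}.
$$
The constant depends on the functions only through $l$ and their bounds.
\end{lemma}

\textsc{Proof} of Lemma~6.
The first bound follows from Doob's inequality in $L^4$. For the second, it suffices to consider large $N$ and, by monotonicity, $t\le4\log N$.

Fix a small $\epsilon>0$. Cover $[N,5N]$ by a bounded number of intervals $[n,(1+\epsilon)n]$, and take a finite $\epsilon$-net of the unit sphere in $\mathbb R^l$. If $V>t$, then for one of these $n$ and for some $f=\sum a_j\psi_j$ with $(a_j)$ in the net,
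$$
\max_{k\le(1+\epsilon)n}W_k(f)>(1-\epsilon)\sqrt{2nt}.
$$
The summands $\zeta_i(f)$ have mean zero, variance one and bounded moments of all orders. Replacing them by $\min(\zeta_i(f),N^{1/4})$ changes the probability of this event by $O(N^{-2})$. The truncated summands have nonpositive mean and second moment at most one. Bernstein's maximal inequality bounds the resulting probability by
$$
\exp\Bigl\{-\frac{(1-\epsilon)^2t}{1+\epsilon+N^{1/4}\sqrt{2t/n}}\Bigr\}.
$$
For small $\epsilon$ and large $N$ this is at most $\exp\{-t/(1+\varepsilon)\}$, and the lemma follows.

\smallskip
We now prove (a). For $f\in L_0^2$ we have $2\langle Sf,f\rangle=(1-\theta)\sigma_X^2(f)+\theta\sigma_Y^2(f)$, the forms being extended by continuity. Since $\sigma_X^2\le\kappa\sigma_Y^2$, the eigenvalues in \eqref{diag} satisfy
$$
\lambda_j\ge-\lambda(\theta),\qquad\lambda(\theta):=\frac{\kappa-1}{(1-\theta)\kappa+\theta},\qquad\int_0^1\lambda(\theta)\,d\theta=\log\kappa.
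$$
Number them so that $|\lambda_j|>\varepsilon$ exactly for $j\le l$. Then $l\le C$. For $j\le l$, the functions $S\psi_j=D\psi_j/\lambda_j$ and $\psi_j=2S\psi_j-2R\psi_j$ are bounded by $C$. Let $a$ be the kernel of
$$
\frac12\Bigl(D-\sum_{j\le l}\lambda_j\,S\psi_j\otimes S\psi_j\Bigr).
$$
It is bounded by $C$, and its operator norm is at most $C_0\varepsilon$. By \eqref{mom}, Lemma~4 applies to the measure
$$
\dot q-\sum_{j\le l}\frac{\lambda_j}2\,\nu_{\psi_j}-[a].
$$
Let $U_k$ correspond to $a$ as in \eqref{U}, and put $V_1=\max_{N\le k\le5N}k|U_k|$. Given the first $k$ steps, $e(W_k)$ is the probability that the last visit to $A$ occurs at time $k$. We use this fact in \eqref{square} and \eqref{U}, and discard the times $k\notin[N,5N]$ by \eqref{range}. Lemma~5 then gives
\begin{equation}\label{ode}
\eta'\ge-\lambda(\theta)\,\E(V;\,\tau<\infty)-\E(V_1;\,\tau<\infty)-C\eta.
\end{equation}

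Put $z=3-\log\eta$, so that $2\le z\le3+\log N$. Apply the tail bound of Lemma~6 for $(1+\varepsilon)z\le t\le N$, together with $\E(V;\,V>N)\le C/N$. We obtain
\begin{equation}\label{V}
\E(V;\,\tau<\infty)\le(1+\varepsilon)z\eta+C\eta.
\end{equation}

For $V_1$ we use the inequality of Gin\'e, Lata\l a and Zinn \cite[Section~3]{glz}. It states that, for a bounded symmetric canonical kernel $\tilde a$ and $p\ge2$,
$$
\Bigl\|\sum_{i\ne j\le N}\tilde a(\zeta_i,\zeta_j)\Bigr\|_p\le C_0\bigl(\sqrt p\,N\|\tilde a\|_2+pN\|\tilde a\|_{\rm op}+(p^{3/2}\sqrt N+p^2)\|\tilde a\|_\infty\bigr),
$$
where $\|\cdot\|_{\rm op}$ is the operator norm on $L^2(q)$. In our case, for $\Phi\in L^2(q)$,
$$
\iint\tilde a(x,y)\Phi(x)\Phi(y)\,q(dx)\,q(dy)=\langle af,f\rangle,\qquad f(t)=\Phi(t)-\Phi(\varnothing).
$$
By \eqref{step}, $\pi f^2\le C_0\int\Phi^2dq$, so $\|\tilde a\|_{\rm op}\le C_0\varepsilon$. The sequence $U_k$ is a reverse martingale. Doob's inequality and the bound above, with $p=z$, give
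$$
\|V_1\|_z\le10N\|U_N\|_z\le C_0\varepsilon z+C\sqrt z+C\le C_0\varepsilon z+C,
$$
with new constants in the last step. Since $\eta^{-1/z}\le3$, H\"older's inequality yields
\begin{equation}\label{V1}
\E(V_1;\,\tau<\infty)\le\eta^{1-1/z}\|V_1\|_z\le(C_0\varepsilon z+C)\eta.
\end{equation}

From \eqref{ode}--\eqref{V1} we get
$$
z'(\theta)\le\bigl((1+\varepsilon)\lambda(\theta)+C_0\varepsilon\bigr)z(\theta)+C.
$$
By Gronwall's lemma, $z(1)\le\kappa^{1+\varepsilon}\exp(C_0\varepsilon)\,(z(0)+C)$. Choose $\varepsilon$ so that $\kappa^{1+\varepsilon}\exp(C_0\varepsilon)\le1/\gamma$. Then $z(0)\ge\gamma z(1)-C$, that is, $\eta(0)\le C\eta(1)^\gamma$. Together with \eqref{red}, this proves \eqref{power}. The assertion about \eqref{series} follows from the Borel--Cantelli lemma.

To prove (b), let $\gamma>1/\kappa$. Choose a bounded $f$ and $c>0$ such that $\pi f=0$, $\sigma_Y^2(f)=1$ and $1/\gamma<c^2<\sigma_X^2(f)$. Let $T$ be the indicator of
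$$
A=\bigl\{x:\ |x|\ge3,\ x(f)>c\sqrt{2|x|\log\log|x|}\,\bigr\}.
$$
By \eqref{lil}, $\limsup T_n(X)=1$ a.~s.

Apply Lemma~6 with $\theta=1$, $l=1$ and $\psi_1=\sqrt2f$, and let $N\ge3$. Outside an event of probability $O(1/N)$, every visit of the walk to $\{N\le|x|<2N\}$ occurs at a time $k\in[N,5N]$ with $|W_k|\ge(1-\varepsilon)k/2$. If such a visit is in $A$, then $V>(1-\varepsilon)c^2\log\log N$. By \eqref{red},
$$
p_Y(A,2^s)\le Cs^{-c^2(1-\varepsilon)/(1+\varepsilon)}+C2^{-s},\qquad s\ge2.
$$
Since $\gamma c^2>1$, taking $\varepsilon$ small gives \eqref{series}. Theorem~2 is proved.

\end{document}
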